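\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\Bas}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
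\newcommand{\mean}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Uniform-in-time approximation via SA-NODEs]{Uniform-in-Time Trajectory Approximation via SA-NODEs:\\ Calibration and Locking Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well semi-autonomous neural ordinary differential equations (SA-NODEs) can follow an oscillating system for all time. For a stable limit cycle, Li and Matzakos bound the error of an autonomous model with one-period accuracy $\eps$ by $C\eps(1+t)$, under a Floquet certificate. We remove the certificate and the autonomy from this bound and extend it to attracting tori of any dimension $k$. We then give two strategies that remove the growth in $t$. The calibration strategy adjusts $k$ scalars of an autonomous $C^m$-bounded model. The error on $[0,\infty)$ becomes $O(\eps\log(1/\eps))$ for a cycle and, for $m$ large, $O(\eps^{1-\tau/m})$ for a torus with Diophantine exponent $\tau$. Both orders are sharp, and the statement fails at every non-Diophantine frequency. For analytic targets, width $O(\log^d(1/\delta))$ then gives accuracy $\delta$ for all time in dimension $d$. The locking strategy uses a periodic or quasi-periodic time encoding. It reaches accuracy $\delta$ for all time at any frequency, with width polynomial in $1/\delta$ and on an open set of weights. Without the encoding, the successful weights form a null set.
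\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Problem statement and motivation}
A learned oscillator can have the right orbit and still lose track of where on that orbit the system is. This paper asks whether the loss can be prevented for all time, by one network and without observations at deployment. The target is an autonomous system $\dot x=f(x)$ in $\R^d$ with flow $\Phi_t$. The model is an SA-NODE of width $P$,
\begin{equation}\label{eq:sanode}
  \dot x=\sum_{i=1}^{P}W_i\circ\sigma\bigl(A_ix+V_i\,\mathbf c(t)+b_i\bigr).
\end{equation}
Here $W_i,b_i\in\R^d$ and the matrices $A_i,V_i$ are constant, and the product $\circ$ and the activation $\sigma$ act componentwise. The \emph{scalar-time} model of \cite{LLLZ} has $\mathbf c(t)=t$. The \emph{encoded} model has
\begin{equation}\label{eq:encoding}
  \mathbf c(t)=(\cos\omega_jt,\ \sin\omega_jt)_{1\le j\le k},
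\end{equation}
which for $k=1$ is the periodic architecture of \cite{LM}. The model is \emph{autonomous} if all $V_i$ vanish.

For a general target, the available bound on $[0,T]$ is $C_TP^{-1/2}$ with $C_T$ double exponential in $T$ \cite{LLLZ}, \cite[\S2]{LM}. The main theorem of Li and Matzakos \cite[Theorem~4.13]{LM} does much better near a hyperbolic stable limit cycle. Take the period as the unit of time. If the learned field is autonomous, is bounded in $C^2$, has one-period flow error $\eps$, and has a return map certified to contract, then the trajectory error at time $t$ is at most
\begin{equation}\label{eq:LM}
  C\eps(1+t).
\end{equation}
This bound says nothing after $1/\eps$ periods, and it covers a single frequency. For encoded models that are far from autonomous, \cite[Theorem~4.22]{LM} controls the distance to the cycle but not the phase. We address these three limitations.

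\subsection{Main results}
The target has an exponentially attracting $k$-torus $\Gamma$ carrying a linear flow of frequency $\omega$. A limit cycle is the case $k=1$. Initial states range over an arbitrary compact subset $\K$ of the basin, and $\Err$ denotes the supremum of the trajectory error over $\K$ and over all $t\ge0$.

\begin{itemize}
\item \emph{The linear bound without a certificate.} Estimate \eqref{eq:LM} follows from flow closeness on unit time windows alone, for every $k$ and $\omega$ (Theorem~\ref{thm:linear}). The learned field may depend on time arbitrarily, and no norm of it enters the constant.

\item \emph{A uniform bound after calibration.} Let $g$ be autonomous, bounded in $C^m$, and $\eps$-close to $f$ over one window. A correction of $g$ by $k$ scalars $\lambda=O(\eps)$ gives a field $g_\lambda$ with
\begin{equation}\label{eq:main}
  \Err(g_\lambda)\le C
  \begin{cases}
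    \eps\log(1/\eps), & k=1,\ m\ge2,\\
    \eps^{1-\tau/m}, & k\ge2,\ \omega\text{ Diophantine of exponent }\tau,\ m\ge15\tau+17.
  \end{cases}
\end{equation}
This is the main result, Theorem~\ref{thm:main}. For a cycle the correction is a common rescaling of the output weights, and the hypotheses are those of \cite[Theorem~4.13]{LM} with the certificate deleted.

\item \emph{Sharpness.} Neither the logarithm nor the exponent in \eqref{eq:main} can be improved. For non-Diophantine $\omega$ the theorem fails with any right side that tends to zero, whatever $m$ is (Proposition~\ref{prop:sharp}).

\item \emph{Widths independent of the horizon.} Autonomous $\tanh$ networks achieve $\Err\lesssim P^{-m/d}\log P$ on cycles, $P^{-(m-\tau)/d}$ on Diophantine tori, and $\exp(-cP^{1/d})$ in both cases if $f$ is analytic. On cycles, ReLU networks achieve a rate faster than $P^{-1/2}$ with no dependence on $T$ (Corollary~\ref{cor:width}).

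\item \emph{A uniform bound by locking.} For every $\omega$, encoded $\tanh$ networks achieve $\Err\lesssim P^{-1/(d+2k)}$ on an open set of weights (Theorem~\ref{thm:lock}). Such robustness is impossible for the scalar-time model (Proposition~\ref{prop:robust}).
\end{itemize}

\subsection{Novelties}
For numerical analysis, the contribution is the sharp law \eqref{eq:main}, which converts a $C^0$ flow error on one window into an error on $[0,\infty)$, transients included. For the approximation theory of neural ODEs, the results are to our knowledge the first infinite-horizon width rates for limit cycles, and the first infinite-horizon trajectory guarantees for quasi-periodic attractors. They also show that the periodic encoding of \cite{LM} can retain the phase of every initial state.

\subsection{Related works}
Hanson and Raginsky \cite{HR} approximate infinite trajectories by recurrent networks for systems that forget their initial state, a class that excludes limit cycles. The closest work besides \cite{LM} is that of S\'agodi and Park \cite{SP}. They prove that neural ODEs can follow a Morse--Smale system on $[0,\infty)$ outside a set of initial states of small measure. The idea of matching periods exactly is theirs, and they also replace a continuous attractor by a discrete one. Their result is an existence theorem, and Morse--Smale systems have no quasi-periodic attractors. Samanta and Behera \cite{SB} observe linear phase drift in learned wake models and correct it empirically.

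Several tools are classical. Linear error growth near cycles is familiar in numerical integration \cite{CS}, and Theorem~\ref{thm:linear} uses the usual telescoping argument of that subject. For the asymptotic phase see \cite{Guck}. Restoring a frequency by counterterms is Moser's idea \cite{Moser}; see \cite{BHS}, \cite{Wagener} for finite smoothness, and \cite{CH} for normally hyperbolic tori. Lemma~\ref{lem:torus} is a result of this known type, which we prove in the uniform form that we need. The summation of small divisors follows R\"ussmann \cite{Russ}. The mechanism of Section~\ref{sec:lock} is subharmonic entrainment \cite{Adler,ZL}, used at an order that tends to infinity. The static approximation results come from \cite{BBL,LLPS,MSX,Mhaskar,Siegel}.

\subsection{Organization}
Section~\ref{sec:prelim} describes the targets and states the linear bound. Section~\ref{sec:cal} treats calibration and Section~\ref{sec:lock} treats locking. Section~\ref{sec:concl} lists limitations and open problems. All proofs are in Appendix~\ref{app:proofs}.

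\section{Preliminaries: attracting tori and the linear bound}\label{sec:prelim}

This section introduces the asymptotic phase of the target and derives what short-time accuracy implies with no further hypothesis.

\subsection{The target class and its phase}
Write $\T^k=(\R/2\pi\Z)^k$ and $\partial_\omega=\omega\cdot\nabla$. The mean over $\T^k$ is $\mean{\cdot}$, and the $C^j$ norm is $\norm{\cdot}_j$.

\begin{assumption}[attracting torus]\label{asm:target}
Let $m\ge2$ be an integer and $f\in C^m(\R^d;\R^d)$. There are $\omega\in\R^k\setminus\{0\}$ and a $C^m$ embedding $\gamma:\T^k\to\R^d$, with image $\Gamma$, such that $f\circ\gamma=\partial_\omega\gamma$. For some $C_0,a>0$ and all $x$ near $\Gamma$,
\[
  \dist(\Phi_tx,\Gamma)\le C_0e^{-at}\dist(x,\Gamma),\qquad t\ge0 .
\]
The set $\K$ is a compact subset of the basin $\Bas$ of $\Gamma$, enlarged if necessary to contain a neighborhood of $\Gamma$.
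\end{assumption}

This assumption is in force throughout. It holds with $k=1$ and $m=2$ for every hyperbolic stable cycle of a $C^2$ field.

The reachable tube $\Kinf=\bigcup_{t\ge0}\Phi_t(\K)$ is compact. Fix any bounded open set $U\supset\Kinf$. Let $N_r$ and $\Kinf^r$ be the closed $r$-neighborhoods of $\Gamma$ and $\Kinf$, and fix $\varrho>0$ with $\Kinf^{2\varrho}\subset U\cap\Bas$. All fields are multiplied by one smooth cutoff that equals $1$ on a large ball, and their norms are then taken on $\R^d$. This does not affect the conclusions, because the trajectories from $\K$ will be shown to stay in $U$.

\begin{lemma}[phase and bounded sensitivity]\label{lem:phase}
There is a $C^{m-1}$ map $\theta:\Bas\to\T^k$ with $\theta\circ\gamma=\mathrm{id}$ and $\theta\circ\Phi_t=\theta+\omega t$. On each compact subset of $\Bas$, and for all $t\ge0$,
\begin{equation}\label{eq:phase}
  \abs{\Phi_tx-\gamma(\theta(x)+\omega t)}\le Ce^{-at}\dist(x,\Gamma),
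  \qquad \norm{D\Phi_t(x)}\le C .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:linear}. The $k\times d$ matrix function $Z:=D\theta\circ\gamma$ is the \emph{phase response} of the target.

\subsection{The linear bound}
Let $g(x,t)$ be bounded, measurable in $t$ and Lipschitz in $x$, uniformly in $t$. Let $\Psi(t;t_0,x)$ be its solution started from $x$ at time $t_0$, and put
\[
  \Err(g):=\sup_{x\in\K,\ t\ge0}\abs{\Psi(t;0,x)-\Phi_tx}.
\]

\begin{definition}[closeness on windows]
The field $g$ is \emph{$\eps$-close} to $f$ if
\[
  \abs{\Psi(n+t;n,x)-\Phi_tx}\le\eps\qquad\text{for all }x\in U,\ t\in[0,1],\ n=0,1,2,\dots
\]
\end{definition}

For an autonomous or $1$-periodic field only $n=0$ matters. With the period as time unit and $\K$ a thin tube, the one-period closeness of \cite[Assumption~4.4]{LM} implies this condition.

\begin{theorem}[linear bound without a certificate]\label{thm:linear}
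Let $0<a'<a$. There are $\eps_0,C>0$, depending only on $(f,\gamma,\K,U,a')$, such that the following holds whenever $g$ is $\eps$-close to $f$ with $\eps\le\eps_0$. For $x\in\K$, the trajectory $y(t)=\Psi(t;0,x)$ stays in $\Kinf^\varrho$, and for all $t\ge0$
\[
  \dist(y(t),\Gamma)\le C\bigl(e^{-a't}\dist(x,\Gamma)+\eps\bigr),
  \qquad
  \abs{y(t)-\Phi_tx}\le C\eps(1+t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. In contrast with \cite[Lemma~4.15]{LM}, the oscillation of $g$ about its time average plays no role.

\section{The calibration strategy}\label{sec:cal}

The linear term comes from a wrong frequency. This section corrects the frequency with $k$ scalars and determines the size of the error that remains.

\subsection{Setting and assumptions}
Given an autonomous learned field $g$ and a matrix field $H:\R^d\to\R^{d\times k}$, set
\[
  g_\lambda:=g+H\lambda\quad(\lambda\in\R^k),
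  \qquad \bar H:=\mean{Z\,(H\circ\gamma)}\in\R^{k\times k}.
\]
To first order, the correction shifts the frequency by $\bar H\lambda$.

\begin{assumption}[frequency]\label{asm:freq}
One of the following holds.
\begin{enumerate}
\item[(C)] $k=1$.
\item[(T)] $k\ge2$, there are $c_\omega,\tau>0$ with $\abs{\omega\cdot\ell}\ge c_\omega\abs{\ell}^{-\tau}$ for all $\ell\in\Z^k\setminus\{0\}$, and $m\ge15\tau+17$.
\end{enumerate}
\end{assumption}

The Diophantine inequality forces $\tau\ge k-1$. For $\tau>k-1$ it holds for almost every $\omega$.

\begin{assumption}[learned field and correction]\label{asm:learned}
$g$ and $H$ are $C^m$, the matrix $\bar H$ is invertible, and $\norm{g}_m$, $\norm{H}_m$, $\norm{\bar H^{-1}}$ are at most $B$.
\end{assumption}

\begin{remark}[the correction stays in the architecture]\label{rem:H}
For $k=1$ we have $Z(f\circ\gamma)=\omega\ne0$. Hence $H=g$ is admissible once $g$ is uniformly close to $f$ on $\Gamma$, and calibration multiplies every $W_i$ by $1+\lambda$.

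For general $k$, the continuous linear map $h\mapsto\mean{Z(h\circ\gamma)}$ from $C(\Gamma;\R^d)$ to $\R^k$ is onto, since $ZD\gamma=I$. For continuous non-polynomial $\sigma$, single neurons span a dense subspace of $C(\Gamma;\R^d)$ \cite{LLPS}. Some $k$ of them therefore have independent images and can serve as the columns of $H$. Calibration then sets the output weights of $k$ extra neurons.
\end{remark}

\subsection{Main theorem}
The first step is to restore an invariant torus with the frequency of the target.

\begin{lemma}[frequency matching]\label{lem:torus}
Let Assumptions~\ref{asm:freq} and~\ref{asm:learned} hold. Put $q=1$ in case \textup{(C)} and $q=\lfloor\tau\rfloor+1$ in case \textup{(T)}. If $\norm{g-f}_{W^{1,\infty}(N_\varrho)}\le\eta$ with $\eta>0$ small enough, there are $\lambda\in\R^k$ and $\beta\in C^q(\T^k;\R^d)$ with
\[
  g_\lambda\circ\beta=\partial_\omega\beta,
  \qquad \norm{\beta-\gamma}_q+\abs\lambda\le C\eta^{2/5}.
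\]
The threshold and the constant depend on $g,H$ only through $B$. In case \textup{(C)}, $W^{1,\infty}$ bounds on $g$ and $H$ suffice.
\end{lemma}

The proof is in Appendix~\ref{app:torus}.

\begin{theorem}[uniform-in-time bound after calibration]\label{thm:main}
Let Assumptions~\ref{asm:target}, \ref{asm:freq} and~\ref{asm:learned} hold. There are $\eps_0,C>0$, depending only on $(f,\gamma,\K,U,m,\tau,B)$, with the following property. If $g$ is $\eps$-close to $f$ with $0<\eps\le\eps_0$, then for some $\lambda$ with $\abs\lambda\le C\eps$:
\begin{enumerate}
\item[\textup{(i)}] \textbf{Persistence.} The field $g_\lambda$ has an invariant torus with linear flow of frequency $\omega$, within Hausdorff distance $C\eps$ of $\Gamma$. This torus is exponentially stable and attracts $\K$.
\item[\textup{(ii)}] \textbf{Uniform bound.} $\Err(g_\lambda)\le C\eps\log(1/\eps)$ in case \textup{(C)}, and $\Err(g_\lambda)\le C\eps^{1-\tau/m}$ in case \textup{(T)}.
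\end{enumerate}
In case \textup{(C)} the $C^m$ bounds on $g,H$ may be replaced by $W^{1,\infty}$ bounds, provided that also $\norm{g-f}_{W^{1,\infty}(N_\varrho)}\le\eps_0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The error has two sources. A trajectory needs time of order $\log(1/\eps)$ to settle on the learned torus, and it gathers phase error at rate $\eps$ meanwhile. After that the phase error only oscillates, with an amplitude set by the small divisors $\omega\cdot\ell$.

\subsection{Limit cycles and width budgets}
The first corollary is the direct strengthening of \cite[Theorem~4.13]{LM}. It concerns the model as trained, before any correction.

\begin{corollary}[limit cycles]\label{cor:cycle}
Let $f\in C^2$ have a hyperbolic stable cycle $\Gamma$ of period $1$. Let $g$ be autonomous, with $\norm g_2\le B$, and $\eps$-close to $f$ with $0<\eps\le\eps_0$. Then exactly one periodic orbit of $g$ meets $\K$. It is exponentially stable, it lies within Hausdorff distance $C\eps$ of $\Gamma$, and its period $T_g$ satisfies $\abs{T_g-1}\le C\eps$. For all $x\in\K$ and $t\ge0$,
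\[
  \abs{\Psi(T_g\,t;0,x)-\Phi_tx}\le C\eps\min\{1+t,\ \log(1/\eps)\}.
\]
\end{corollary}

\begin{corollary}[widths independent of the horizon]\label{cor:width}
Under Assumption~\ref{asm:freq}, for all large $P$ there is an autonomous network $g_P$ of width at most $P$ with the following error. The constants do not depend on $P$.
\begin{enumerate}
\item[\textup{(i)}] For $\sigma=\tanh$: $\Err(g_P)\le CP^{-m/d}\log P$ in case \textup{(C)}, and $\Err(g_P)\le CP^{-(m-\tau)/d}$ in case \textup{(T)}.
\item[\textup{(ii)}] For $\sigma=\tanh$ and $f$ real analytic: $\Err(g_P)\le C\exp(-cP^{1/d})$.
\item[\textup{(iii)}] For the ReLU, $k=1$ and $f\in H^{(d+3)/2}_{\mathrm{loc}}$: $\Err(g_P)\le CP^{-\frac12-\frac1{2d}}\log P$.
\end{enumerate}
\end{corollary}

Both are proved in Appendix~\ref{app:cor}. For comparison, the model predictive bound \cite[Theorem~3.5]{LM} applies to a wider class of targets, but it needs observed states and a total width of order $T\delta^{-2}$ for accuracy $\delta$ on $[0,T]$.

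\subsection{Sharpness}
The next result shows that the conclusions of Theorem~\ref{thm:main} are the best that its hypotheses allow, for every smooth target.

\begin{proposition}[lower bounds]\label{prop:sharp}
Let $f,\gamma,H$ be $C^\infty$ with $H\circ\gamma=D\gamma$, so that $\bar H=I$, and let $m\ge2$. In each case below there are $B,c>0$, a sequence $\eps_n\to0$, and autonomous $\tanh$ networks $g_n$ that are $\eps_n$-close to $f$ with $\norm{g_n}_m\le B$, such that the stated bound holds for all $\abs\lambda\le1$.
\begin{enumerate}
\item[\textup{(i)}] If $k=1$, then $\Err(g_n+H\lambda)\ge c\,\eps_n\log(1/\eps_n)$.
\item[\textup{(ii)}] If $k\ge2$, $0<\tau\le m$, and $\abs{\omega\cdot\ell}\le C\abs\ell^{-\tau}$ for infinitely many $\ell\in\Z^k$, then $\Err(g_n+H\lambda)\ge c\,\eps_n^{1-\tau/m}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. By Dirichlet's theorem, (ii) always applies with $\tau=k-1$ if $m\ge k-1$. The upper and lower bounds thus match for badly approximable $\omega$. If $\omega$ is not Diophantine, (ii) applies with $\tau=m$, and the calibrated error stays above a positive constant.

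\section{The locking strategy}\label{sec:lock}

Calibration needs an arithmetic condition and an exact value of $\lambda$. This section dispenses with both by using the encoding \eqref{eq:encoding} as a reference clock.

\subsection{The locking field}
Along a target trajectory the offset $\theta(x(t))-\omega t$ is constant. A contracting stroboscopic map sends all offsets to a single value, which is why the orbital guarantee of \cite{LM} loses the phase. We instead confine each offset to a small part of a fine grid.

Let $\chi$ be smooth, equal to $1$ on $N_\varrho$ and supported in $N_{2\varrho}$. For an integer $N\ge1$ and $\alpha\in\T^k$ put
\begin{equation}\label{eq:GN}
  G_N(x,\alpha):=f(x)-\frac{\chi(x)}{N}\,D\gamma(\theta(x))\,\sin\bigl(N(\theta(x)-\alpha)\bigr),
\end{equation}
where the sine acts componentwise.

\begin{theorem}[robust uniform bound for the encoded architecture]\label{thm:lock}
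Let Assumption~\ref{asm:target} hold, with no arithmetic condition on $\omega$. There are $c,C,N_0>0$ such that, for $N\ge N_0$,
\begin{equation}\label{eq:lock}
  \sup_{x,t}\abs{g(x,t)-G_N(x,\omega t)}\le\frac cN
  \quad\Longrightarrow\quad
  \Err(g)\le\frac CN .
\end{equation}
Consequently, for all large $P$, the encoded $\tanh$ model of width $P$ satisfies $\Err\le CP^{-1/(d+2k)}$ on a nonempty open set of weights. For any Lipschitz non-polynomial activation and any $\delta>0$, the encoded model of some width satisfies $\Err\le\delta$ on such a set.
\end{theorem}

The proof is in Appendix~\ref{app:lock}. There is no conflict with the obstructions of \cite[Propositions~4.20 and~4.21]{LM}. The first assumes a contraction on the whole cycle. The second has constants that depend on a $C^2$ bound, whereas the second derivatives of the locking term grow with $N$.

\subsection{What robustness requires}
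Fix a Lipschitz activation, a time input and a width. Let $\mathcal S_\delta$ be the closed set of weights for which \eqref{eq:sanode}, without cutoff, has $\Err\le\delta$.

\begin{proposition}[necessity of the clock and of stability]\label{prop:robust}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Under Assumption~\ref{asm:target} there is $\delta_0>0$, depending only on the target, such that for the scalar-time and autonomous models $\mathcal S_\delta$ is Lebesgue null for all $\delta<\delta_0$ and all widths.
\item[\textup{(ii)}] Let the target flow and the compact set $\K$ be arbitrary. If $\mathcal S_\delta$ has positive measure, there is $r>0$ such that $\sup_{t\ge0}\abs{\Phi_tx-\Phi_tx'}\le3\delta$ for all $x,x'\in\K$ with $\abs{x-x'}\le r$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lock}. By (ii), Theorem~\ref{thm:lock} cannot extend to targets with sensitive dependence on $\K$.

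\section{Conclusions and perspectives}\label{sec:concl}

\subsection{Conclusions}
On the basin of an attracting cycle or torus, short-time accuracy alone gives linear error growth. An autonomous model removes the growth by matching $k$ frequencies, with the sharp residual error \eqref{eq:main}. An encoded model removes it robustly by locking to a fine grid of phases.

These are approximation results. We do not show that training finds the weights, and we do not evaluate the thresholds $\eps_0$ and $N_0$. Both strategies use the exact frequency of the target, as the encoding of \cite{LM} does. The width rates and the smoothness threshold $15\tau+17$ are not claimed to be optimal.

\subsection{Perspectives}
Two questions remain at the boundary of the results.

\begin{problem}[Liouville frequencies]
Proposition~\ref{prop:sharp} defeats a fixed calibration, not every autonomous network. Decide whether $\inf\Err=0$ over autonomous $\tanh$ networks for every attracting torus with a Liouville frequency.
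\end{problem}

\begin{problem}[stable targets]
Decide whether Proposition~\ref{prop:robust}(ii) has a converse. If the flow is equicontinuous on a trapping region $\K$, does $\mathcal S_\delta$ have nonempty interior, for each $\delta>0$, for some encoded model?
\end{problem}

\appendix
\section{Proofs}\label{app:proofs}

We write $X\lesssim Y$ for $X\le CY$, with $C$ depending only on the data allowed in the statement being proved. We use the following standard inequalities \cite[Appendix~A]{Hor}:
\begin{gather*}
  \norm u_i\lesssim\norm u_0^{1-i/j}\norm u_j^{i/j}\quad(i\le j),\qquad
  \norm{uv}_j\lesssim\norm u_0\norm v_j+\norm u_j\norm v_0,\\
  \norm{F\circ u}_j\lesssim\norm F_j(1+\norm u_j)\quad\text{if }\norm u_1\lesssim1 .
\end{gather*}
They hold on $\T^k$ and on balls of fixed radius. We also use smoothing operators $S_N$ on $\T^k$ with $\norm{S_Nv}_j\lesssim N^{j-i}\norm v_i$ and $\norm{v-S_Nv}_i\lesssim N^{i-j}\norm v_j$ for $i\le j$ and $N\ge1$. Small differences of points of $\T^k$ are read in $\R^k$.

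\subsection{Proofs of Lemma~\ref{lem:phase} and Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
\emph{Step 1: the phase.} Extend $\gamma^{-1}$ to a $C^m$ map $\vartheta$ from a neighborhood of $\Gamma$ to $\T^k$. The function $p:=\vartheta\circ\Phi_1-\vartheta-\omega$ is $C^m$ near $\Gamma$ and vanishes on $\Gamma$. Hence $\abs{p(\Phi_nx)}\lesssim e^{-an}\dist(x,\Gamma)$, and
\begin{equation}\label{eq:series}
  \theta:=\vartheta+\sum_{n\ge0}p\circ\Phi_n=\lim_{n\to\infty}(\vartheta\circ\Phi_n-n\omega)
\end{equation}
is defined near $\Gamma$, with $\abs{\theta-\vartheta}\lesssim\dist(\cdot,\Gamma)$. For fixed $t$, the function $\vartheta\circ\Phi_t-\vartheta-\omega t$ vanishes on $\Gamma$. Passing to the limit gives $\theta\circ\Phi_t=\theta+\omega t$, and this identity extends $\theta$ to $\Bas$.

Since $\gamma\circ\vartheta$ is the identity on $\Gamma$, we have $\abs{x-\gamma(\theta(x))}\lesssim\dist(x,\Gamma)$. Compact subsets of $\Bas$ are attracted uniformly. Applying the last bound at $\Phi_tx$ therefore gives the first estimate in \eqref{eq:phase}.

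\emph{Step 2: bounded sensitivity.} For $x=\gamma(\ph)+z$ with $z$ small, $\theta(x)=\ph+O(\abs z)$. Step~1 gives $\abs{\Phi_tx-\gamma(\ph+\omega t)}\lesssim\abs z$ for all $t\ge0$, so $D\Phi_t$ is bounded on $\Gamma$. For general $x$, the coefficient $Df(\Phi_tx)$ of the variational equation differs from $Df(\gamma(\theta(x)+\omega t))$ by $O(e^{-at})$, which is integrable. Variation of constants and Gr\"onwall's inequality give the second estimate in \eqref{eq:phase}.

\emph{Step 3: regularity.} For $2\le j\le m$, the derivative $D^j\Phi_t$ solves the variational equation with a forcing that is polynomial in lower derivatives and has bounded coefficients. The transition matrices are bounded by Step~2. By induction, $D^j\Phi_t$ grows at most polynomially in $t$. Thus $p\circ\Phi_n$ is exponentially small in $C^0$ and polynomially bounded in $C^m$ near $\Gamma$. By interpolation, \eqref{eq:series} converges in $C^{m-1}$.
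\end{proof}

Put $J_0:=Df\circ\gamma$. Differentiating the invariance equation, the identities of Lemma~\ref{lem:phase} and the first estimate of \eqref{eq:phase} at points of $\Gamma$, we obtain
\begin{gather}
  \partial_\omega D\gamma=J_0D\gamma,\qquad ZD\gamma=I,\qquad \partial_\omega Z=-ZJ_0,\label{eq:ident}\\
  \norm{D\Phi_t(\gamma(\ph))-D\gamma(\ph+\omega t)Z(\ph)}\lesssim e^{-at}.\label{eq:split}
\end{gather}
Fix an integer $n_0\ge1$ such that the left side of \eqref{eq:split} is at most $1/4$ at $t=n_0$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\Lambda\ge1$ bound $D\Phi_t$ on $\Kinf^{2\varrho}$ for $t\ge0$, and let $\eps\le\varrho$. Suppose that $y(j),\dots,y(n)\in\Kinf^\varrho$ for integers $j\le n$. For $t\in[n,n+1]$,
\begin{equation}\label{eq:fan}
\begin{aligned}
  \abs{y(t)-\Phi_{t-j}y(j)}
  &\le\abs{y(t)-\Phi_{t-n}y(n)}+\sum_{i=j+1}^{n}\abs{\Phi_{t-i}y(i)-\Phi_{t-i}\Phi_1y(i-1)}\\
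  &\le\Lambda(n+1-j)\eps .
\end{aligned}
\end{equation}
Indeed, the segment from $y(i)$ to $\Phi_1y(i-1)$ has length at most $\eps$ and lies in $\Kinf^{2\varrho}$.

Choose $r\in(0,\varrho]$ with $N_{2r}\subset\K$. Choose an integer $n_1\ge1$ with
\[
  \dist(\Phi_{n_1}x,\Gamma)\le\min\{r,\ e^{-a'n_1}\dist(x,\Gamma)\},\qquad x\in\K,
\]
and set $\eps_0=r/(\Lambda n_1)$. If $y(j)\in\K$, induction on $n$ in \eqref{eq:fan} keeps $y$ in $\Kinf^\varrho$ on $[j,j+n_1]$. It also gives $y(j+n_1)\in N_{2r}\subset\K$ and
\[
  \dist(y(j+n_1),\Gamma)\le e^{-a'n_1}\dist(y(j),\Gamma)+\Lambda n_1\eps .
\]
Iteration proves the confinement and the first bound, with \eqref{eq:fan} covering the intermediate times. The second bound is \eqref{eq:fan} with $j=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:torus}}\label{app:torus}
We begin with the small divisors. For $u$ on $\T^k$ with Fourier coefficients $\hat u(\ell)$, let
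\[
  [u]_j^2:=\sum_{\ell\ne0}\abs\ell^{2j}\min\{1,\abs{\omega\cdot\ell}\}^2\abs{\hat u(\ell)}^2 .
\]

\begin{lemma}[small divisors, after \cite{Russ}]\label{lem:div}
In case \textup{(T)}, for every $N\ge1$,
\begin{equation}\label{eq:div}
  \sum_{\ell\ne0}\abs{\hat u(\ell)}\lesssim N^\tau[u]_0+N^{\tau-q}[u]_q .
\end{equation}
If $\mean h=0$, the zero-mean solution of $\partial_\omega\xi=h$ satisfies $\norm\xi_j\lesssim\norm h_{j+q}$.
\end{lemma}

\begin{proof}
The numbers $\omega\cdot\ell$ with $\abs\ell\le N$ include $0$ and are $c_\omega(2N)^{-\tau}$-separated. Since $2\tau\ge2(k-1)\ge k$, it follows that
\[
  \sum_{0<\abs\ell\le N}\min\{1,\abs{\omega\cdot\ell}\}^{-2}\lesssim N^k+N^{2\tau}\sum_{i\ge1}i^{-2}\lesssim N^{2\tau}.
\]
By Cauchy--Schwarz, the modes $\abs\ell\le N$ contribute $O(N^\tau[u]_0)$ to \eqref{eq:div}. The shell $2^iN<\abs\ell\le2^{i+1}N$ contributes $O((2^iN)^{\tau-q}[u]_q)$, which is summable because $q>\tau$. For the last claim, apply \eqref{eq:div} with $N=1$ to the derivatives of the formal Fourier solution and use Parseval's identity.
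\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:torus}]
We solve the linearized equation by damping its neutral directions. A contraction then settles case (C), and a Newton scheme with smoothing settles case (T).

\emph{Step 1: a damped transport equation.} Put $M_0:=J_0-D\gamma\,Z$. By \eqref{eq:ident}, the fundamental matrix of $\dot w=M_0(\ph+\omega t)w$ is
\[
  X(t;\ph)=D\Phi_t(\gamma(\ph))-(1-e^{-t})D\gamma(\ph+\omega t)Z(\ph).
\]
It decays exponentially by \eqref{eq:split}. For continuous $h$, the equation $\partial_\omega w=M_0w+h$ therefore has the unique continuous solution
\[
  w(\ph)=\G_0h(\ph):=\int_0^\infty X(t;\ph-\omega t)h(\ph-\omega t)\,dt .
\]
By \eqref{eq:ident}, $\partial_\omega(Zw)=-Zw+Zh$. Taking means gives
\begin{equation}\label{eq:means}
  \mean{Z\G_0h}=\mean{Zh}.
\end{equation}

If $\norm{M-M_0}_0$ is small, a Neumann series gives the solution operator $\G$ of $\partial_\omega w=Mw+h$ on $C^0$, with $\norm{\G-\G_0}\lesssim\norm{M-M_0}_0$. If $M,h\in C^j$ with $j\ge1$, difference quotients show that $w=\G h$ satisfies $\partial_iw=\G(\partial_ih+(\partial_iM)w)$, and by induction $w\in C^j$. The Leibniz rule and interpolation give
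\[
  \norm w_j\lesssim\norm h_j+\norm M_1\norm w_{j-1}+\norm M_j\norm w_0 .
\]
When $\norm M_1\lesssim1$, interpolation absorbs the middle term, and
\begin{equation}\label{eq:tame}
  \norm{\G h}_j\lesssim\norm h_j+(1+\norm M_j)\norm h_0 .
\end{equation}

\emph{Step 2: the linearized equation.} Let $\beta\in C^2$ be $C^1$-close to $\gamma$ and let $J$ be $C^0$-close to $J_0$. Put $M:=J-D\beta\,Z$ and $\mathcal L:=\partial_\omega-J$. By \eqref{eq:means}, the matrix $\mean{Z\G(H\circ\beta)}$ is close to $\bar H$, so its inverse is bounded. Given $h$, define
\begin{equation}\label{eq:solve}
\begin{gathered}
  \mu:=-\mean{Z\G(H\circ\beta)}^{-1}\mean{Z\G h},\qquad w:=\G\bigl(h+(H\circ\beta)\mu\bigr),\\
  \partial_\omega\xi=Zw,\quad\mean\xi=0,\qquad v:=w+D\beta\,\xi .
\end{gathered}
\end{equation}
The choice of $\mu$ makes $\mean{Zw}=0$. Hence $\xi$ exists, by integration in case (C) and by Lemma~\ref{lem:div} in case (T) when $w$ is regular enough. Since $\mathcal Lw=h+(H\circ\beta)\mu-D\beta\,Zw$, we obtain
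\begin{equation}\label{eq:lin}
  \mathcal Lv=h+(H\circ\beta)\mu+(\mathcal LD\beta)\,\xi .
\end{equation}

\emph{Step 3: case \textup{(C)}.} Take $\beta=\gamma$ and $J=J_0$ in Step~2, so that $\mathcal LD\beta=0$. Then $\mathcal R:h\mapsto(v,\mu)$ is bounded from $C^0$ to $C^1\times\R$. Put
\[
  \mathcal N(v,\lambda):=g(\gamma+v)-f(\gamma)-J_0v+\bigl(H(\gamma+v)-H(\gamma)\bigr)\lambda .
\]
On the ball of small radius $r$ in $C^0\times\R$, the map $\mathcal N$ has Lipschitz constant $O(\eta+r)$, and $\norm{\mathcal N(0,0)}_0\le\eta$. Hence $\mathcal R\circ\mathcal N$ is a contraction of a ball of radius $O(\eta)$. Its fixed point satisfies $\norm v_1+\abs\lambda\lesssim\eta$. By \eqref{eq:lin}, $\gamma+v$ solves the invariance equation for $g_\lambda$. Only $W^{1,\infty}$ bounds on $g$ and $H$ were used.

\emph{Step 4: case \textup{(T)}.} Here $q\ge2$. Put $s=15q$, so that $s\le m-2$ and $Z\in C^s$. Put $N_0=\eta^{-1/(5q)}$ and $N_{n+1}=N_n^{3/2}$; in this step these symbols denote numbers. Starting from $(\beta_0,\lambda_0)=(\gamma,0)$, we construct pairs whose residuals $E_n:=g_{\lambda_n}\circ\beta_n-\partial_\omega\beta_n$ satisfy
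\begin{equation}\label{eq:ind}
  \norm{E_n}_0\le N_n^{-5q},\qquad
  \norm{\beta_n}_{s+1}\le N_n^{5q},\qquad
  \norm{\beta_n-\gamma}_q+\abs{\lambda_n}\le\sum_{i<n}N_i^{-2q}.
\end{equation}
These bounds hold at $n=0$ for small $\eta$. Assume them at $n$ and drop the index. The implicit constants below do not depend on $n$ or $\eta$.

Apply Step~2 with $J=Dg_\lambda\circ\beta$ and $h=E$. This is allowed by the third bound in \eqref{eq:ind}, which also gives $\norm M_1\lesssim1$. The product and composition inequalities give $\norm M_s+\norm{H\circ\beta}_s+\norm E_s\lesssim N^{5q}$. By \eqref{eq:tame} and \eqref{eq:solve},
\[
  \abs\mu+\norm w_0\lesssim N^{-5q},\qquad\norm w_s\lesssim N^{5q}.
\]
Since $q/s=1/15$, interpolation yields $\norm E_q+\norm w_q\lesssim N^{-4q}$. Lemma~\ref{lem:div} then gives
\[
  \norm\xi_0+\norm v_0\lesssim N^{-4q},\qquad\norm v_{s-q}\lesssim N^{5q}.
\]

Set $\beta_+=\beta+S_Nv$ and $\lambda_+=\lambda+\mu$. Differentiating the definition of $E$ shows that $\mathcal LD\beta=-DE$. Taylor's formula and \eqref{eq:lin} therefore give
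\[
  E_+=DE\,\xi+\mathcal L(v-S_Nv)+O\bigl(\norm v_0^2+\abs\mu\norm v_0\bigr).
\]
The middle term is $O(\norm{v-S_Nv}_1)=O(N^{1-14q+5q})$. Altogether,
\[
  \norm{E_+}_0\lesssim N^{-8q},\qquad
  \norm{\beta_+}_{s+1}\lesssim N^{q+1+5q}\le N^{7q},\qquad
  \norm{S_Nv}_q+\abs\mu\lesssim N^{-3q}.
\]
Since $7<15/2<8$, these estimates imply \eqref{eq:ind} at $n+1$ once $N_0$ is large.

The sequence converges in $C^q\times\R^k$, and $E_n\to0$. The limit solves the invariance equation and lies within $\sum_iN_i^{-2q}\lesssim\eta^{2/5}$ of $(\gamma,0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Lemma~\ref{lem:torus} supplies a torus with crude bounds, and the flow closeness sharpens them. Write $\Psi^\lambda_t$ for the flow of $g_\lambda$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eps_0$, uniformly in $g$ and $H$.

\emph{Step 1: the torus.} For $x\in U$ and $t\le1$, Taylor's formula gives
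\[
  t\,(g(x)-f(x))=\Psi^0_tx-\Phi_tx+O(t^2).
\]
Taking $t=\sqrt\eps$ yields $\abs{g-f}\lesssim\sqrt\eps$ on $U$. Interpolation with the $C^2$ bounds, on balls of radius $\varrho$, gives $\norm{g-f}_{C^1(N_\varrho)}\lesssim\eps^{1/4}$. In the $W^{1,\infty}$ variant the corresponding smallness is assumed. Lemma~\ref{lem:torus} now provides $\beta$ and $\lambda$ with $\norm{\beta-\gamma}_q+\abs\lambda=o(1)$. In particular $\beta$ is an embedding, and $\Psi_t^\lambda\beta(\ph)=\beta(\ph+\omega t)$.

Define $u:\T^k\to\R^k$ by $\theta(\beta(\ph))=\ph+u(\ph)$, with $u$ small. For $t\in[0,1]$,
\begin{equation}\label{eq:cocycle}
  u(\ph+\omega t)-u(\ph)=\theta(\Psi_t^\lambda\beta(\ph))-\theta(\Phi_t\beta(\ph))=:e_t(\ph).
\end{equation}

\emph{Step 2: the size of $\lambda$.} Let $z(t)=\Psi_t^\lambda\beta(\ph)-\Psi^0_t\beta(\ph)$ for $t\in[0,1]$. Then $\abs z\lesssim\abs\lambda$, and both trajectories are $o(1)$-close to $\gamma(\ph+\omega t)$. With the coefficients evaluated at $\ph+\omega t$,
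\[
  \dot z=J_0z+(H\circ\gamma)\lambda+o(1)\abs\lambda,
  \qquad\text{so}\qquad
  \frac{d}{dt}(Zz)=Z(H\circ\gamma)\lambda+o(1)\abs\lambda
\]
by \eqref{eq:ident}. Since $g$ is $\eps$-close to $f$, we also have $e_1(\ph)=Z(\ph+\omega)z(1)+o(1)\abs\lambda+O(\eps)$. The mean of $e_1$ vanishes by \eqref{eq:cocycle}. Hence $\bar H\lambda=o(1)\abs\lambda+O(\eps)$, and $\abs\lambda\lesssim\eps$.

By Gr\"onwall's inequality $g_\lambda$ is $C\eps$-close to $f$, so Theorem~\ref{thm:linear} applies to it. Letting $t\to\infty$ in $\beta(\ph)=\Psi^\lambda_t\beta(\ph-\omega t)$ gives $\dist(\beta(\ph),\Gamma)\lesssim\eps$. By \eqref{eq:phase}, $\abs{\beta(\ph)-\gamma(\ph+u(\ph))}\lesssim\eps$. The map $\mathrm{id}+u$ is homotopic to the identity of $\T^k$, hence onto. This proves the Hausdorff bound.

\emph{Step 3: the oscillation of $u$.} We have $\norm{e_t}_0\lesssim\eps$ for $t\in[0,1]$. In case (C), boundedly many shifts by $\omega t$ connect any two points of the circle, so \eqref{eq:cocycle} gives $\osc u\lesssim\eps$.

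In case (T), put $F_t:=\Psi^\lambda_t-\Phi_t$. This map is $O(\eps)$ on $U$ and bounded in $C^m$, so $\norm{F_t}_{C^q(N_\varrho)}\lesssim\eps^{1-q/m}$. Moreover
\[
  e_t=\Bigl(\int_0^1D\theta\circ(\Phi_t+rF_t)\circ\beta\,dr\Bigr)(F_t\circ\beta).
\]
Since $\theta\in C^{q+1}$ and $\norm\beta_q\lesssim1$, it follows that $\norm{e_t}_q\lesssim\eps^{1-q/m}$. By \eqref{eq:cocycle}, $\hat e_t(\ell)=(e^{i\omega\cdot\ell t}-1)\hat u(\ell)$. For real $\nu\ne0$,
\[
  \int_0^1\abs{e^{i\nu t}-1}^2dt=2\Bigl(1-\frac{\sin\nu}{\nu}\Bigr)\gtrsim\min\{1,\nu^2\}.
\]
Parseval's identity, integrated in $t$, therefore gives $[u]_0\lesssim\eps$ and $[u]_q\lesssim\eps^{1-q/m}$. Estimate \eqref{eq:div} with $N=\eps^{-1/m}$ yields $\osc u\lesssim\eps^{1-\tau/m}$.

\emph{Step 4: attraction.} Let $x=\beta(\ph)+z$ with $\abs z\le r$, and let $\zeta(t)=\Psi_t^\lambda x-\beta(\ph+\omega t)$. For small $r$ and $t\in[0,n_0]$ we have $\abs\zeta\lesssim\abs z$ and
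\[
  \abs{\dot\zeta-J_0(\ph+\omega t)\zeta}\lesssim(o(1)+r)\abs z .
\]
Put $\ph'=\ph+n_0\omega+Z(\ph)z$. Up to errors of order $(o(1)+r)\abs z$,
\[
  \zeta(n_0)=D\Phi_{n_0}(\gamma(\ph))z,
  \qquad
  \beta(\ph')-\beta(\ph+n_0\omega)=D\gamma(\ph+n_0\omega)Z(\ph)z .
\]
By the choice of $n_0$, we can fix $r$ and then $\eps_0$ so that $\Psi^\lambda_{n_0}x=\beta(\ph')+z'$ with $\abs{z'}\le\abs z/2$. Under iteration the phase corrections are summable. Hence there is $\ph_*$ with
\begin{equation}\label{eq:shadow}
  \abs{\Psi_t^\lambda x-\beta(\ph_*+\omega t)}\lesssim2^{-t/n_0}\abs z,\qquad t\ge0 .
\end{equation}
By Theorem~\ref{thm:linear}, every trajectory from $\K$ comes within $r$ of $\beta(\T^k)$ in a time bounded independently of $\eps$. This proves (i).

\emph{Step 5: the uniform bound.} Let $x\in\K$ and $y(t)=\Psi_t^\lambda x$. By Step~4 there are $t_1\lesssim\log(1/\eps)$ and $\ph_*$ such that
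\[
  \abs{y(t)-\beta(\ph_*+\omega t)}+\dist(\Phi_tx,\Gamma)\lesssim\eps,\qquad t\ge t_1 .
\]
On $[0,t_1]$ the error is $O(\eps\log(1/\eps))$ by Theorem~\ref{thm:linear}. For $t\ge t_1$,
\[
  \theta(y(t))-\theta(\Phi_tx)=\ph_*-\theta(x)+u(\ph_*+\omega t)+O(\eps).
\]
This phase difference is $O(\eps\log(1/\eps))$ at $t_1$ and changes afterwards by at most $\osc u+O(\eps)$. Both trajectories are within $O(\eps)$ of $\Gamma$, so \eqref{eq:phase} gives
\[
  \abs{y(t)-\Phi_tx}\lesssim\eps\log(1/\eps)+\osc u .
\]
Step~3 now proves (ii).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:cycle} and~\ref{cor:width}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
Step~1 above gives $\abs{g-f}\lesssim\sqrt\eps$ on $\Gamma$, so $H=g$ is admissible. Apply Theorem~\ref{thm:main}. The flow of $(1+\lambda)g$ is $\Psi((1+\lambda)t;0,\cdot)$, so $g$ has a cycle of period $T_g=1+\lambda$. This cycle attracts $\K$, which excludes any other periodic orbit through $\K$. The estimate combines Theorem~\ref{thm:main}(ii) with Theorem~\ref{thm:linear} for $(1+\lambda)g$.
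\end{proof}

The width bounds use the following known fact.

\begin{lemma}[after Mhaskar \cite{Mhaskar}]\label{lem:tanh}
Let $Q\subset\R^D$ be a cube, let $j\ge1$, and let $F\in C^j(\R^D)$ be supported in a fixed ball. For all large $P$ there is a $\tanh$ network $F_P$ of width at most $P$ with
\[
  \norm{F-F_P}_{C^i(Q)}\lesssim\norm F_j\,P^{-(j-i)/D},\qquad0\le i\le j .
\]
If $F$ is analytic near $Q$, one can achieve $\norm{F-F_P}_{C^j(Q)}\le C\exp(-cP^{1/D})$, with $C,c$ depending on $F$.
\end{lemma}

\begin{proof}
There is a polynomial of degree at most $n$ whose errors in $C^i(Q)$ are $O(\norm F_jn^{i-j})$, simultaneously for $i\le j$ \cite{BBL}. In the analytic case, the Chebyshev series truncated at coordinate degree $n$ has error $O(e^{-cn})$ in $C^j(Q)$.

Choose $b$ at which no derivative of $\tanh$ vanishes. Then
\[
  x^\alpha\tanh^{(\abs\alpha)}(b)=\partial_w^\alpha\tanh(w\cdot x+b)\big|_{w=0}.
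\]
If all $\alpha_i\le n$, the right side is the limit in $C^j(Q)$, as $h\to0$, of forward difference quotients with nodes in $h\{0,\dots,n\}^D$. Each of the polynomials is thus a $C^j(Q)$ limit of networks of width $(n+1)^D$. Take the largest $n$ with $(n+1)^D\le P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
By Gr\"onwall's inequality, a field $g$ is $C\norm{g-f}_0$-close to $f$. For (i) and (ii), fix the $k$ neurons of Remark~\ref{rem:H}. Apply Lemma~\ref{lem:tanh} with $j=m$ and width $P-k$ to each component of the target, on a cube containing the support of the cutoff. The resulting $g$ is bounded in $C^m$ uniformly in $P$. We may take $\eps=CP^{-m/d}$, or $\eps=C\exp(-cP^{1/d})$ in the analytic case, and Theorem~\ref{thm:main} concludes.

For (iii), every $H^{(d+3)/2}$ function on a ball is approximated in $W^{1,\infty}$ by ReLU networks of width $P$ with error $O(P^{-1/2-1/(2d)})$. This is \cite[Theorem~3]{Siegel}, combined with the embedding of $H^{(d+3)/2}$ into the ReLU variation space \cite{MSX}. Apply the $W^{1,\infty}$ variant of Theorem~\ref{thm:main} with $H=g$.
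\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
It suffices to construct smooth fields. Indeed, $\Err$ is a supremum of continuous functions of the field, hence lower semicontinuous. By compactness of $\{\abs\lambda\le1\}$, a lower bound survives, with half the constant, when the field is replaced by a sufficiently $C^m$-close network from Lemma~\ref{lem:tanh}.

The fields below are time changes of $f$, so $g+H\lambda$ leaves $\Gamma$ invariant. For an initial state on $\Gamma$, let $\Delta(t)\in\R^k$ be the continuous lift of the phase difference between model and target, with $\Delta(0)=0$. Since $\gamma$ is an embedding,
\begin{equation}\label{eq:lift}
  \Err(g+H\lambda)\gtrsim\min\{1,\ \sup\nolimits_t\abs{\Delta(t)}\}.
\end{equation}

\emph{Part (i).} Let $\delta>0$ be small and $h=\delta^{1/m}$. Mollifying an indicator function gives a smooth $\chi_h$ with values in $[0,1]$, equal to $0$ on $N_h$ and to $1$ outside $N_{3h}$, with $\norm{\chi_h}_m\lesssim h^{-m}$. The field $g=(1+\delta\chi_h)f$ is bounded in $C^m$ and $C\delta$-close to $f$.

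If $\lambda\ne0$, then $\Delta(t)=\lambda t$ and \eqref{eq:lift} applies. If $\lambda=0$, fix $x\in\K\setminus\Gamma$. The model trajectory is $\Phi_{r(t)}x$, with $\dot r=1+\delta\chi_h(\Phi_rx)$. The distance from $\Phi_rx$ to $\Gamma$ lies between $ce^{-\norm{Df}_0r}$ and $Ce^{-ar}$. Hence $r(t)-t$ tends to a limit comparable to $\delta\log(1/\delta)$. By \eqref{eq:phase}, the error at large times is at least a constant times this limit.

\emph{Part (ii).} Take a large $\ell$ as in the hypothesis and put $\delta=\abs\ell^{-m}$. With $\chi$ as in \eqref{eq:GN}, let
\[
  g=\frac{f}{1+\delta\chi\cos(\ell\cdot\theta)} .
\]
The phase $\theta$ is smooth by Lemma~\ref{lem:phase}, so $g$ is bounded in $C^m$ and $C\delta$-close to $f$. On $\Gamma$ the corrected model reads
\[
  \dot\ph=\frac{\omega}{1+\delta\cos(\ell\cdot\ph)}+\lambda .
\]
By \eqref{eq:lift} we may assume that $\Delta$ is bounded for every initial phase. Then $\lambda=\nu\omega$ for a real $\nu$. Also $\omega\cdot\ell\ne0$, for otherwise $\ell\cdot\ph$ would be conserved and different initial phases would move at different constant speeds.

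The solution from $\ph=0$ is $\omega r(t)$, where $\dot r=(1+\delta\cos(\omega\cdot\ell\,r))^{-1}+\nu$. Since $r-t$ is bounded, the right side is positive for all $r$, and its reciprocal has mean $1$ over a period. That mean is strictly decreasing in $\nu$ and equals $1$ at $\nu=0$. Thus $\nu=0$, and integration gives
\[
  t-r=\frac{\delta\sin(\omega\cdot\ell\,r)}{\omega\cdot\ell},
  \qquad
  \sup_t\abs{\Delta(t)}=\frac{\abs\omega\delta}{\abs{\omega\cdot\ell}}\gtrsim\delta^{1-\tau/m}.
\]
Now apply \eqref{eq:lift}. In both parts, take $\eps_n=C\delta$ along a sequence $\delta\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lock} and Proposition~\ref{prop:robust}}\label{app:lock}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
We trap the phase, control the remaining directions by contraction, and then build the network.

\emph{Step 1: confinement.} Put $R(x):=\Phi_{n_0}x-\gamma(\theta(x)+n_0\omega)$. On $\Gamma$ we have $\norm{DR}\le1/4$ and $D\theta\,(D\gamma\circ\theta)=I$. Choose $r\in(0,\varrho/2]$ so that, on $N_{2r}$,
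\[
  \norm{DR}\le\tfrac12,\qquad\norm{D\theta\,(D\gamma\circ\theta)-I}_{\ell^\infty\to\ell^\infty}\le\tfrac12 .
\]
Choose $c>0$ with $c\norm{D\theta}\le1/4$ there. Let $g$ satisfy the hypothesis of \eqref{eq:lock}, let $x\in\K$, and let $y(t)=\Psi(t;0,x)$. Since $\abs{g-f}\lesssim1/N$, Theorem~\ref{thm:linear} applies with $\eps=C/N$ for large $N$. Hence $y(t)$ and $\Phi_tx$ lie in $N_r$ for $t\ge t_0$, with $t_0$ independent of $N$ and $x$.

\emph{Step 2: the phase is trapped.} Let $\psi(t)$ be a continuous lift of $\theta(y(t))-\omega t$. Since $D\theta\,f=\omega$, we have $\dot\psi=D\theta\,(g-f)=O(1/N)$. For almost every $t\ge t_0$ and every component $i$, Step~1 and \eqref{eq:GN} give
\[
  \abs{N\dot\psi_i+\sin(N\psi_i)}\le\tfrac34 .
\]
So $\psi_i$ cannot cross upwards a level at which $\sin(N\psi_i)=1$, nor downwards a level at which $\sin(N\psi_i)=-1$. Each family of levels has spacing $2\pi/N$. Therefore $\abs{\psi(t)-\psi(0)}\lesssim1/N$, that is,
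\[
  \abs{\theta(y(t))-\theta(\Phi_tx)}\lesssim1/N,\qquad t\ge0 .
\]

\emph{Step 3: the trajectory error.} Put $e(t)=\abs{y(t)-\Phi_tx}$. By Step~2, \eqref{eq:phase} and Theorem~\ref{thm:linear}, $e(t)\le r$ for $t\ge t_0$, after enlarging $t_0$ and $N_0$. The segment joining the two states then lies in $N_{2r}$. Gr\"onwall's inequality, the definition of $R$ and Step~2 give
\[
  e(t+n_0)\le\abs{\Phi_{n_0}y(t)-\Phi_{n_0}\Phi_tx}+C/N\le\tfrac12e(t)+C'/N,\qquad t\ge t_0 .
\]
Since $e\lesssim1/N$ on $[0,t_0+n_0]$, this proves \eqref{eq:lock}.

\emph{Step 4: the network.} The $C^1$ norm of $G_N$ on $\R^d\times\T^k$ is bounded independently of $N$. Embed $\T^k$ in $\R^{2k}$ by $\alpha\mapsto(\cos\alpha_j,\sin\alpha_j)_j$. Extend $G_N$ radially in each plane and multiply by a fixed cutoff. The extension to $\R^{d+2k}$ has fixed compact support and bounded $C^1$ norm.

Lemma~\ref{lem:tanh} with $j=1$ gives an encoded network with uniform error $O(P^{-1/(d+2k)})$. This is at most $c/(2N)$ for $N=\lfloor c'P^{1/(d+2k)}\rfloor$ and a small $c'>0$. For a general activation, fix $N\ge\max\{N_0,C/\delta\}$ and use density \cite{LLPS} instead. The relevant inputs range over a compact set, so the hypothesis of \eqref{eq:lock} persists on a neighborhood of these weights.
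\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Each part uses a symmetry of the architecture.

\emph{Part (i).} Choose $t_*>0$ with $\omega t_*\ne0$ in $\T^k$, and put
\[
  2\delta_0:=\min_\ph\abs{\gamma(\ph+\omega t_*)-\gamma(\ph)}>0 .
\]
Replacing every $(W_i,V_i)$ by $(\nu W_i,\nu V_i)$ turns a solution $y(t)$ into $y(\nu t)$. Suppose that both sets of weights lie in $\mathcal S_\delta$ for some $\nu>1$. Then $\abs{\Phi_{\nu t}x-\Phi_tx}\le2\delta$ for all $x\in\Gamma$ and $t\ge0$. The choice $t=t_*/(\nu-1)$ gives $\delta\ge\delta_0$. Hence, for $\delta<\delta_0$ and fixed $(A_i,b_i)_i$, each ray in the variables $(W_i,V_i)_i$ meets $\mathcal S_\delta$ at most once. Polar coordinates and Fubini's theorem show that $\mathcal S_\delta$ is null.

\emph{Part (ii).} For $z\in\R^d$, let $T_z$ replace every $b_i$ by $b_i+A_iz$. This linear map of the weights preserves volume and tends to the identity as $z\to0$. For a subset $S\subset\mathcal S_\delta$ of finite positive measure, the measure of $S\cap T_z^{-1}S$ therefore tends to that of $S$. So there is $r\in(0,\delta]$ such that this intersection is nonempty for all $\abs z\le r$.

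Take weights in the intersection, with flow $\Psi$. The transformed weights have the flow $\Psi(t;0,x+z)-z$. If $x,x+z\in\K$, the two error bounds give $\abs{\Phi_t(x+z)-\Phi_tx}\le2\delta+\abs z\le3\delta$ for all $t\ge0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adler} R.~Adler, \emph{A study of locking phenomena in oscillators}, Proc. IRE, 34 (1946), pp.~351--357.

\bibitem{BBL} T.~Bagby, L.~Bos, and N.~Levenberg, \emph{Multivariate simultaneous approximation}, Constr. Approx., 18 (2002), pp.~569--577.

\bibitem{BHS} H.~W. Broer, G.~B. Huitema, and M.~B. Sevryuk, \emph{Quasi-Periodic Motions in Families of Dynamical Systems}, Lecture Notes in Math. 1645, Springer, 1996.

\bibitem{CH} M.~Canadell and \`A.~Haro, \emph{Computation of quasiperiodic normally hyperbolic invariant tori: rigorous results}, J. Nonlinear Sci., 27 (2017), pp.~1869--1904.

\bibitem{CS} B.~Cano and J.~M. Sanz-Serna, \emph{Error growth in the numerical integration of periodic orbits, with application to Hamiltonian and reversible systems}, SIAM J. Numer. Anal., 34 (1997), pp.~1391--1417.

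\bibitem{Guck} J.~Guckenheimer, \emph{Isochrons and phaseless sets}, J. Math. Biol., 1 (1975), pp.~259--273.

\bibitem{HR} J.~Hanson and M.~Raginsky, \emph{Universal simulation of stable dynamical systems by recurrent neural nets}, in Learning for Dynamics and Control, PMLR 120, 2020.

\bibitem{Hor} L.~H\"ormander, \emph{The boundary problems of physical geodesy}, Arch. Rational Mech. Anal., 62 (1976), pp.~1--52.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks, 6 (1993), pp.~861--867.

\bibitem{LLLZ} Z.~Li, K.~Liu, L.~Liverani, and E.~Zuazua, \emph{Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications}, arXiv:2407.17092.

\bibitem{LM} Z.~Li and N.~M. Matzakos, \emph{Long-time trajectory approximation via SA-NODEs: model predictive and Floquet strategies}, arXiv:2608.10738, 2026.

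\bibitem{MSX} T.~Mao, J.~W. Siegel, and J.~Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996.

\bibitem{Mhaskar} H.~N. Mhaskar, \emph{Neural networks for optimal approximation of smooth and analytic functions}, Neural Comput., 8 (1996), pp.~164--177.

\bibitem{Moser} J.~Moser, \emph{Convergent series expansions for quasi-periodic motions}, Math. Ann., 169 (1967), pp.~136--176.

\bibitem{Russ} H.~R\"ussmann, \emph{On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus}, in Dynamical Systems, Theory and Applications, Lecture Notes in Phys. 38, Springer, 1975, pp.~598--624.

\bibitem{SP} \'A.~S\'agodi and I.~M. Park, \emph{Universal approximation theorems for dynamical systems with infinite-time horizon guarantees}, preprint, 2026.

\bibitem{SB} S.~Samanta and S.~Behera, \emph{Autoregressive rollout error in latent-space reduced-order models of bluff-body wakes is accumulated phase drift}, arXiv:2608.07189, 2026.

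\bibitem{Siegel} J.~W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285.

\bibitem{Wagener} F.~Wagener, \emph{A parametrised version of Moser's modifying terms theorem}, Discrete Contin. Dyn. Syst. Ser. S, 3 (2010), pp.~719--768.

\bibitem{ZL} A.~Zlotnik and J.-S. Li, \emph{Optimal subharmonic entrainment}, arXiv:1401.1863.

\end{thebibliography}

\end{document}
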